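# Rollback on blockchain based federated learning with captured committees and tight progress guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchain based federated learning replaces the trusted server by a committee of validators that is drawn anew for every block. A single captured committee can then undo all earlier training. In this paper we ask how much training survives when most committees are captured, if an honest committee may re-evaluate $k$ models stored on the chain. First, we give a deterministic rollback rule that wastes only $O(R/k)$ of the honest blocks among the first $R$, wherever the captures fall. This order is optimal even among randomized rollback rules. Thus $\Theta(1/\alpha)$ evaluations per block preserve most of the honest work when a fraction $\alpha$ of the blocks is honest, while every schedule fixed in advance needs $\Omega(\log R)$. Second, for random captures and pass/fail evaluations, we show that the critical honest fraction is exactly $2^{-k}$. Polynomial progress is achievable above it, and only logarithmic progress below it. Additionally, we prove that training with our rule converges to the global minimum in the strongly convex setting. The optimal rule needs exponential computation, and a polynomial time version uses $O(\log R)$ times more evaluations.

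## 1 Introduction

Federated learning (FL) trains a common model on data that stay with their owners [18]. Blockchain based federated learning (BCFL) removes the coordinating server and hands its duties to participants selected on a blockchain [5, 15]. In the SABFL framework of Wu and Klabjan [21], each block draws validators and a miner according to stake. Workers train from the model of the previous block, the validators estimate the population loss of every submission, and the miner averages the submissions with softmax weights. The losses and the new model are stored on the chain.

The convergence theorem for SABFL requires every validator to report accurately, and its experiments cap the malicious validators at one half. A random draw does not respect such a cap. If 40% of the stake is malicious, five independently drawn validators have a malicious majority in about 32% of the blocks. A committee can also be bribed after it is announced. A captured committee can give almost all the weight to a copy of the initial model, and training then starts over.

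The earlier models are still on the chain, and validators can evaluate them. This suggests our question: *how many old models must a committee re-evaluate for training to survive the capture of most other committees?* The obvious rules fail. Checking the last $k$ blocks is defeated by $k$ consecutive captures, checking the smallest recorded losses is defeated by false records, and discarding refuted models is defeated by false refutations. The difficulty is that a fresh committee can trust nothing written by its predecessors, including their account of which checks have been made.

We make three contributions. First, we propose RSABFL (Rollback SABFL). If $H$ of the first $R$ blocks are honest, it achieves the guarantee of $H-O(R/k)$ uninterrupted blocks with $k$ re-evaluations per block. It does not need to know $H$, $R$ or the speed of training. Second, we prove a matching lower bound, which already holds for gradient descent on a quadratic. Third, we find the exact threshold $2^{-k}$ for pass/fail rules under random captures. By contrast, an adversary that chooses its captures stops every deterministic rollback rule at honest fraction $1/(k+1)$.

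Section 2 reviews earlier work. Section 3 presents RSABFL and its guarantees, Section 4 gives the lower bound and the threshold, and Section 5 concludes. The results are theoretical, and their proofs are in the Appendix.

## 2 Related Works

Validation is a standard defense in FL. Zeno [22], FLTrust [4] and the method of Liu et al [17] tolerate a malicious majority of workers, but a trusted server holds the model throughout. VBFL [5], BFLC [15] and SABFL [21] distribute validation among participants, but give no convergence guarantee when whole committees are captured. We are not aware of an earlier treatment of our question.

The closest known results concern depth-robust graphs, introduced by Erdős, Graham and Szemerédi [7]. For every fixed $\epsilon>0$, Alwen, Blocki and Pietrzak [1] give a directed acyclic graph on $R$ nodes with indegree $O(\log R)$ in which any $H$ nodes contain a path of length $H-\epsilon R$. If each block trains from the best of its parents in this graph, at most $\epsilon R$ honest blocks are wasted. The logarithm cannot be removed from a fixed graph. By Valiant's lemma [20], in any such graph of indegree $k$ one can delete $\epsilon R$ nodes and leave no path with more than $4R^{1-\epsilon/k}$ nodes. RSABFL obtains the same guarantee with $O(1/\epsilon)$ evaluations. It does so by using the reports of earlier committees, even though almost all of them may be false.

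Committees that act only once are studied in secure computation by Gentry et al [9], with an honest majority in each committee. Kiffer et al [13] analyze consensus when nodes have bounded verification capacity, with persistent nodes and a minority adversary. Backtracking search [8] and list decodable interactive coding [10] also recover from corrupted steps, but their parties have reliable memory. Ben-Eliezer et al [3] study local checks of accumulated knowledge, with random errors.

Our proofs use several known ideas. Weighting hypotheses by their agreement with unreliable answers comes from searching with lies [19] and the weighted majority algorithm [16]. Testing what the weighted hypotheses predict follows Hegedüs [11], the asymmetric threshold resembles apple tasting [12], and our pages are split as in a B-tree [2]. The pruning in Theorem 3 adapts the embedded tree argument of Kummer [14] and uses the rank bound of Ehrenfeucht and Haussler [6].

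## 3 RSABFL Framework

### 3.1 Architecture

Blocks are appended to a public ledger secured by a host blockchain, so capturing a training committee does not allow old blocks to be rewritten. Each block posts a note and at most one *entry* $(\mathbf w,c)$, which consists of a model and a *claim* about its population loss $F$. The entry is *valid* if $F(\mathbf w)\le c$. To *test* an entry is to decide whether it is valid, at the cost of one evaluation. The ledger starts with the genesis entry $(\mathbf w^0,c_0)$, where $c_0=F(\mathbf w^0)$.

A block is either *honest* or *captured*. An honest block follows the protocol and has no memory other than the ledger. A captured block posts anything. The adversary knows $F$, has unlimited computation, and chooses its captures adaptively.

A *rollback rule with budget $k$* specifies the behavior of an honest block. The block reads the ledger and evaluates $F$ at up to $k$ posted models, one after another. It then performs at most one *training run*, starting from $\mathbf w^0$ or from a model it has evaluated, and may post the result. A training run is, for example, one round of SABFL. Evaluations of new models within that run are part of its usual cost and do not count toward $k$.

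### 3.2 RSABFL

Fix an integer $m\ge2$. Entries are filed into *pages* $P_1,\dots,P_n$ with cut points

$$c_0=a_0\ge a_1\ge\dots\ge a_n=-\infty .$$

The claims in $P_i$ lie in the range $[a_i,a_{i-1}]$, so later pages have better claims. Initially there is one page, which holds the genesis entry in slot 1. A new entry names a page whose range contains its claim and takes the next slot of that page. Any other entry is ignored.

When a page reaches $2m$ entries, it is retired and *split*. Its entries are sorted by decreasing claim, with older entries first among ties. The first $m$ and the last $m$ fill slots $1,\dots,m$ of two new pages, and the claim of the $m$th entry becomes the cut point between them. The genesis entry therefore always lies in $P_1$.

To *scan* a page is to test all its entries. A page is *live* if it contains a valid entry and *dead* otherwise. We write $Q^+$ for the page after $Q$, and $a(Q)$ for the lower end of the range of $Q$. A live page $Q$ is a *frontier* if it is the last page or if $Q^+$ is dead.

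Algorithm 1 trains from a frontier. Any frontier will do, so the committee never has to find the best model on the chain.

**Algorithm 1** RSABFL, one honest block
```
Reconstruct the pages and the accepted reports from the ledger
Run Algorithm 2
if it returns a report A:
    post A as the note of the block
if it returns a frontier Q:
    scan Q and let (w, c) be a valid entry of Q with the smallest claim
    train from w to obtain w', and set c' = F(w')
    if c' ≥ c:           post nothing
    else if c' ≥ a(Q):   post (w', c') to Q
    else:                post (w', max{c', a(Q⁺)}) to Q⁺
```

### 3.3 Softmax Search

A committee can afford only a few scans, which may not locate a frontier. Our search is designed so that a committee that fails has observed something very improbable. Reporting it helps later committees far more than a false report can harm them.

The *key* of a page is the first of its slots $1,\dots,2m-1$ that ever holds a valid entry, or $2m$ if there is none. A *key assignment* $\sigma$ guesses a key in $\{1,\dots,2m\}$ for every page created so far, including retired pages. The initial page is always assigned key 1.

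A *report* is a set $A$ of assignments, described by conditions $\sigma(P)=i$ or $\sigma(P)\ne i$ on current pages. Let $v(\sigma)$ be the number of accepted reports whose conditions $\sigma$ satisfies. We apply the softmax function to these counts:

$$\pi(\sigma)=\frac{m^{v(\sigma)}}{Z},\qquad Z=\sum_{\sigma}m^{v(\sigma)} .$$

A block may post one report, which is processed before its entry. The report is *accepted* if $\pi(A)\le m^{-2}$ at that moment. Acceptance and $\pi$ are determined by the ledger and require no loss evaluations.

In Algorithm 2, the entry in slot $i$ of page $P$ is called *likely* if

$$\pi\big(\sigma(P)=i\mid A\big)\ge m^{-1/2}$$

for the current set $A$.

**Algorithm 2** Softmax search
```
Q ← P₁;  A ← the set of all key assignments
while π(A) > 1/m²:
    if some page after Q contains a likely entry:
        let P be the last such page
        test a likely entry of P, and let i be its slot
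        if it is invalid:  A ← A ∩ {σ(P) ≠ i};  start the next pass
        Q ← P
    if Q is the last page:  return the frontier Q
    scan Q⁺
    if Q⁺ is dead:  return the frontier Q
    i ← the first valid slot of Q⁺
    A ← A ∩ {σ(Q⁺) = i};  Q ← Q⁺
return the report A
```

### 3.4 Analysis

Table 1 collects the notation.

| Symbols | Meaning |
|---|---|
| $R$ | Number of blocks after genesis |
| $H$ | Number of honest blocks among them |
| $k$ | Budget of re-evaluations per block |
| $m$ | Page size parameter |
| $\tau_h$ | Loss guaranteed after $h$ uninterrupted training runs |

*Table 1: List of notations*

The first assumption is the exact form of Assumption 1 in [21]. Section 3.5 returns to finite precision.

**Assumption 1.** An honest committee can evaluate $F$ at a given model.

The second treats training as a black box with a known or unknown guarantee. It does not involve convexity.

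**Assumption 2.** There is a nonincreasing sequence $\tau_0,\tau_1,\dots$ with $\tau_0\ge c_0$ such that, for every $h$, an honest training run from a model of loss at most $\tau_h$ returns a model of loss at most $\tau_{h+1}$.

The *progress* of the ledger is the supremum of those $h$ for which some posted model has loss at most $\tau_h$. If the honest blocks could recognize each other, they would guarantee progress $H$. Our main theorem shows that they lose little by being unable to do so.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is a rollback rule with budget $12m$. For every adversary and all integers $R,N\ge0$, the following hold after $R$ blocks.*

*(a) All but at most $N+7R/m$ of the honest blocks have trained from a model of loss at most $\tau_N$.*

*(b) If $H\ge N+7R/m$, the ledger contains a valid entry with claim at most $\tau_N$.*

*In particular, the progress is at least $\lfloor H-7R/m\rfloor$.*

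We now specialize to the setting of [21]. Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $F^*$. Let single-sample stochastic gradients be unbiased with variance at most $M$. In an honest block, at least one worker takes a gradient step with rate $1/L$ on a fresh batch of $b$ independent samples, drawn after the adversary has decided not to capture the block. The other workers may be malicious. The training run returns the best of the submissions and their softmax aggregate.

**Corollary 1.** *In this setting, under Assumption 1, let $\delta\in(0,1)$ and*

$$N=\max\Big\{0,\Big\lfloor \frac H2-\frac{7R}{m}-\sqrt{\tfrac R2\ln\tfrac1\delta}\Big\rfloor\Big\}.$$

*With probability at least $1-\delta$, the model $\mathbf w$ of the valid entry with the smallest claim satisfies*

$$F(\mathbf w)-F^*\le\Big(1-\frac\mu L\Big)^{N}\big(F(\mathbf w^0)-F^*\big)+\frac{M}{\mu b}.$$

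*Additionally, if the batch sizes tend to infinity, then $F(\mathbf w)\to F^*$ almost surely on the event $\limsup_{R\to\infty}H/R>14/m$.*

Hence any positive fraction $\alpha$ of honest blocks suffices for convergence, at $O(1/\alpha)$ re-evaluations per block.

### 3.5 Generalization

The validators in [21] estimate $F$ to any requested accuracy, but not exactly. This is enough if the host chain supplies randomness. After each entry is posted, draw $U$ uniformly from $[0,\eta]$ and call the entry valid if $F(\mathbf w)+U\le c$. Equality has probability zero, so every test is decided at some finite accuracy and all honest committees agree.

Let $c'$ and $c_0$ be $\eta$-accurate loss estimates plus $2\eta$. Then genesis and all honest entries are valid, valid entries satisfy $F(\mathbf w)\le c$, and $c'\le F(\mathbf w')+3\eta$. The proof of Theorem 1 is unchanged provided training reaches $\tau_{h+1}-3\eta$ in Assumption 2. In the bound of Corollary 1 this adds $3\eta L/\mu$.

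The ledger guarantees that a good model exists, and the task owner can retrieve it by testing entries in increasing order of claim. This takes at most $R$ tests in total, or one per block.

Computing $\pi$ by direct summation takes polynomial space but exponential time. For a polynomial time rule, replace Algorithm 2 by bisection between the live page $P_1$ and an imaginary dead page $P_{n+1}$. Keeping the left end live and the right end dead always yields a frontier. No reports are needed, so Lemma 3 in the Appendix gives progress $\lfloor H-R/m\rfloor$ with budget $O(m\log R)$.

## 4 Optimality and Thresholds

### 4.1 Lower Bound

The loss of order $R/k$ cannot be avoided, whatever the committees write in their notes.

**Theorem 2.** *Consider any rollback rule with budget $k\ge1$. Each of the following holds for some strongly convex quadratic $F$, with training given by one exact gradient step and $\tau_h=4^{-h-1}$.*

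*(a) If the rule is deterministic and $1\le H\le R$, an adversary that leaves exactly $H$ blocks honest can hold the progress to*

$$\max\Big\{1,\;H-\Big\lfloor\frac{R-H}{k}\Big\rfloor\Big\}.$$

*(b) If the rule is randomized and $q\ge k$ is an integer, an adversary that leaves each block honest independently with probability $1/q$ can hold the expected progress to $1+kR/q^2$.*

Taking $q=2k$ in (b), the expected difference between $H$ and the progress is at least $R/(4k)-1$. Together with Theorem 1, the optimal worst case waste is $\Theta(R/k)$ for $R\ge8k$. Part (b) also shows that keeping a constant share of the honest work at honest fraction $\alpha$ requires $k=\Omega(1/\alpha)$. By (a), a deterministic rule can be stopped after one step when $H\le R/(k+1)$.

### 4.2 Random Captures

Suppose now that each block is honest independently with probability $\alpha$, as happens when a fixed coalition can only wait to be drawn. Slower progress then survives at exponentially smaller honest fractions.

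We call a rollback rule *pass/fail* if it trains only from genesis or from an entry that passed its test, and if it treats models as opaque. That is, its decisions, claims and notes depend only on earlier claims and notes, its coins, its test outcomes, and the loss of the model it has trained. Algorithm 1 is pass/fail.

**Theorem 3.** *Let $k\ge1$ and $R\ge2$, and let each block be honest independently with probability $\alpha$.*

*(a) Suppose $\alpha>2^{-k}$ and set $\ell=\lceil(\alpha-2^{-k})^{-2}\ln R\rceil$. Under Assumptions 1 and 2, there is a deterministic pass/fail rule with budget $k$, given $\ell$ and $(\tau_h)$, whose progress against every adversary is at least*

$$\Big\lfloor\frac1\ell\Big(\frac{R}{2\ell}\Big)^{1/k}\Big\rfloor$$

*with probability at least $1-1/R$.*

*(b) Suppose $\alpha<2^{-k}$. There is a quadratic instance satisfying both assumptions on which every pass/fail rule with budget $k$, randomized or not, has an adversary such that*

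$$\Pr(\text{progress}\ge h)\le R\,(2^k\alpha)^h\qquad\text{for all }h\ge1.$$

Progress is therefore polynomial in $R$ above $2^{-k}$ and $O(\log R)$ below it. Each additional test halves the honest fraction that is needed.

## 5 Conclusion

The models and losses that SABFL stores make it possible to recover from captured committees. With $k$ re-evaluations per block, the optimal worst case number of wasted honest blocks is $\Theta(R/k)$, so the budget need not grow with the chain. Under random captures, the threshold for pass/fail rules is $2^{-k}$.

We have not shown that Theorem 1 can be attained in polynomial time, or that progress can be linear for every $\alpha>2^{-k}$. Our lower bounds concern rollback rules, and do not cover protocols that evaluate new combinations of old models.

## Appendix

### A. Proof of Theorem 1

Fix an execution of $R$ blocks and let $s$ be the number of splits. If $s\ge1$, each of the $s+1$ current pages holds at least $m$ entries, so $(s+1)m\le R+1$. In all cases

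$$s\le R/m. \tag{1}$$

Let $\sigma^*$ assign to each page its true key in this execution. At earlier times we use the same symbol for its restriction to the pages created so far. It is defined in hindsight, which is harmless because the argument concerns one fixed execution.

**Lemma 1.** *In an honest block, Algorithm 2 returns either a frontier or a report $A$ with $\sigma^*\in A$ and $\pi(A)\le m^{-2}$. The block makes at most $12m$ tests.*

*Proof.* The page $Q$ is always live. It starts as the page of the genesis entry, and afterwards moves only to pages in which a valid entry was found. A returned page is therefore a frontier.

The condition $\sigma(P)\ne i$ is imposed only when slot $i\le2m-1$ holds an invalid entry. The condition $\sigma(Q^+)=i$ is imposed only when $i$ is the first valid slot, and later entries take later slots. Hence $\sigma^*\in A$ throughout. In particular $\pi(A)>0$, so the conditional probabilities are defined.

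Call a pass of the loop *short* if it ends with an invalid likely entry, and *long* otherwise. A short pass makes one test and multiplies $\pi(A)$ by at most $1-m^{-1/2}$. If there are $t\ge1$ short passes, the loop condition before the last one gives

$$(1-m^{-1/2})^{t-1}>m^{-2}.$$

Thus $t-1<2\sqrt m\ln m<2m$, and $t\le2m$.

A long pass makes at most $1+(2m-1)=2m$ tests. When it scans $Q^+$, no page after $Q$ contains a likely entry, because either there was none or $Q$ has just moved to the last page with one. Unless the pass returns, it therefore multiplies $\pi(A)$ by less than $m^{-1/2}$. There are at most four long passes.

Including the scan in Algorithm 1, the total is at most $2m+8m+2m=12m$ tests. ∎

**Lemma 2.** *At most $6R/m$ honest blocks post a report.*

*Proof.* Initially $Z=1$. A split multiplies $Z$ by $(2m)^2$, since no earlier report mentions the two new pages. An accepted report, true or false, multiplies $Z$ by

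$$1+(m-1)\pi(A)\le1+1/m.$$

Let $W$ be the number of honest reports. By Lemma 1, each is accepted and is satisfied by $\sigma^*$. At the end of the execution,

$$m^W\le m^{v(\sigma^*)}\le Z\le(2m)^{2s}e^{R/m}\le m^{4s+2R/m},$$

where we used $2m\le m^2$ and $e\le m^2$. By (1), $W\le6R/m$. ∎

Fix $N$. Define the *level* of a filed entry with claim $c$ as the largest $h\in\{0,\dots,N\}$ with $c\le\tau_h$. It exists since $c\le c_0\le\tau_0$. Let $h^*$ be the largest level of a valid filed entry after $R$ blocks.

**Lemma 3.** *At most $h^*+s$ honest blocks train from an entry of level less than $N$.*

*Proof.* Let $\Psi$ be the number of pairs $(i,h)$ such that the current page $P_i$ contains a valid entry of level $h$. Initially $\Psi=1$. Filing an entry cannot decrease $\Psi$. Neither can a split, because every level represented in the retired page is represented in one of the new pages.

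Suppose an honest block trains from the entry $(\mathbf w,c)$ of level $h<N$ in the frontier $Q$. Then $F(\mathbf w)\le c\le\tau_h$, so Assumption 2 and the definition of level give

$$c'\le\tau_{h+1}<c.$$

The block therefore posts an entry. This entry is valid, and its claim lies in the range of the named page.

If it goes to $Q$, its level is at least $h+1$. All valid entries of $Q$ had level at most $h$, since $c$ was their smallest claim. If it goes to $Q^+$, it is the first valid entry of that page. In both cases $\Psi$ increases.

It remains to bound the final value of $\Psi$. Claims are nonincreasing from each page to the next, so counted pairs $(i,h)$ and $(i',h')$ with $i<i'$ satisfy $h\le h'$. Distinct counted pairs thus have distinct sums $i+h$. These sums lie in $\{1,\dots,s+1+h^*\}$, so $\Psi$ increases at most $s+h^*$ times. ∎

*Proof of Theorem 1.* Lemma 1 gives the budget. By Lemmas 2 and 3 and inequality (1), at most $h^*+7R/m$ honest blocks either report or train from a level below $N$. Every other honest block trains from a valid entry of level $N$. Since $h^*\le N$, this proves (a).

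If $h^*<N$, there are no such other blocks, so $H\le N-1+7R/m$. This proves (b). ∎

### B. Proof of Corollary 1

Let $\mathbf g=\nabla F(\mathbf w)+\boldsymbol\xi$ be the batch gradient of a designated honest worker. Smoothness, together with $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$, gives

$$
\begin{aligned}
F(\mathbf w-\mathbf g/L)-F^*&\le F(\mathbf w)-F^*-\frac{\|\nabla F(\mathbf w)\|^2}{2L}+\frac{\|\boldsymbol\xi\|^2}{2L}\\
&\le\Big(1-\frac\mu L\Big)\big(F(\mathbf w)-F^*\big)+\frac{\|\boldsymbol\xi\|^2}{2L}.
\end{aligned}
$$

The output of the training run is at least as good as this submission.

Call an honest block *good* if it posts a report or if $\|\boldsymbol\xi\|^2\le2M/b$. The training runs of good blocks satisfy Assumption 2 with

$$\tau_h=F^*+\Big(1-\frac\mu L\Big)^h\big(F(\mathbf w^0)-F^*\big)+\frac{M}{\mu b}.$$

By Markov's inequality, an honest block is good with conditional probability at least $1/2$. The variables

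$$X_r=\mathbf 1[\text{block }r\text{ is good}]-\tfrac12\mathbf 1[\text{block }r\text{ is honest}]$$

therefore lie in $[-\frac12,\frac12]$ and have nonnegative conditional means. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ there are at least $H/2-\sqrt{(R/2)\ln(1/\delta)}$ good blocks. Theorem 1 holds for each execution, so we may regard all other blocks as captured. Part (b) then gives the stated bound. The case $N=0$ follows from the genesis entry.

For the last statement, fix an integer $b$ and regard the finitely many blocks with smaller batches as captured. Take $\delta=R^{-2}$. By the Borel–Cantelli lemma, the bound holds for all large $R$ almost surely. If $\limsup H/R>14/m$, then $N$ is unbounded. The smallest valid claim is nonincreasing in $R$, so its limit is at most $F^*+M/(\mu b)$. Letting $b\to\infty$ finishes the proof. ∎

### C. Proof of Theorem 2

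On $\mathbb R^q$, with $\mathbf w^0=0$, consider

$$F_j(\mathbf w)=\tfrac14(w_j-1)^2+\tfrac12\sum_{i\ne j}w_i^2,\qquad j=1,\dots,q.$$

A gradient step with rate 1 maps $\mathbf w$ to $\frac12(1+w_j)\mathbf e_j$ and multiplies $F_j$ by at most $1/4$. Assumption 2 thus holds with $\tau_h=4^{-h-1}$.

For $h\ge1$, say that the model $\mathbf u_{j,h}=(1-2^{-h})\mathbf e_j$ has *color* $j$ and *height* $h$. Then

$$F_j(\mathbf u_{j,h})=\tau_h,\qquad F_j(\mathbf u_{i,h})=\tfrac14+\tfrac12(1-2^{-h})^2\quad(i\ne j). \tag{2}$$

The second value exceeds $\tau_0$ and does not depend on $j$. Under $F_j$, training from $\mathbf u_{j,h}$ gives $\mathbf u_{j,h+1}$. Training from genesis or from another color gives $\mathbf u_{j,1}$.

A block is *played in color $j$* if it acts as an honest block would under $F=F_j$. A sequence of such blocks is a legitimate execution for every $F_j$, in which the blocks of color $j$ are honest and the rest are captured. By (2), its progress under $F_j$ is the largest height posted in color $j$, or zero if there is none.

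Given the ledger and the coins of the next block, run the evaluation stage of the rule, answering every query at a colored model by the second formula in (2) and every query at genesis by $1/4$. This run queries at most $k$ colors. Call the block *stalled* if its color is not among them.

A stalled block receives exactly the answers of this run. It evaluates no model of its own color, so it posts height at most 1. Any block raises the largest height of its color by at most 1. Consequently,

$$\text{progress under }F_j\le1+\#\{\text{blocks of color }j\text{ that are not stalled}\}. \tag{3}$$

*Proof of (a).* Take $q=k+1$. The rule is deterministic, so each block can be played in a color that stalls it. Do so until some color $j$ has been played

$$t=\min\{H,\lfloor(R-H)/k\rfloor+1\}$$

times, and let $F=F_j$. The other colors have used at most $k(t-1)\le R-H$ blocks. Append $H-t$ honest blocks, and let all remaining blocks be captured and empty. By (3) the progress is at most $1+H-t$, which is the stated bound.

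*Proof of (b).* Play each block in a uniformly random color, independent of its coins and of the past. It fails to be stalled with probability at most $k/q$. The expected number of blocks that are not stalled is at most $kR/q$, so for some fixed color $j$ it is at most $kR/q^2$. Take $F=F_j$ and apply (3). ∎

### D. Proof of Theorem 3

In this section every internal node of a tree has two children, indexed by 0 and 1. A *$k$-fork* in a tree is a family of nodes $v_y$, indexed by binary strings of length at most $k$, such that $v_{yb}$ lies in the subtree rooted at child $b$ of $v_y$. We need the following form of the rank bound in [6].

**Lemma 4.** *A tree of depth at most $D$ with no $k$-fork has at most $(D+1)^{k-1}$ leaves.*

*Proof.* We use induction on $D$. A single leaf satisfies the bound, and this covers the cases $D=0$ and $k=1$. Otherwise, neither subtree of the root has a $k$-fork, and at least one has no $(k-1)$-fork. The number of leaves is at most $D^{k-1}+D^{k-2}\le(D+1)^{k-1}$. ∎

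*Proof of Theorem 3(a).* Divide the blocks into consecutive windows of length $\ell$. By Hoeffding's inequality, a window has at most $2^{-k}\ell$ honest blocks with probability at most

$$\exp\big(-2\ell(\alpha-2^{-k})^2\big)\le R^{-2}.$$

With probability at least $1-1/R$, every complete window therefore has more than $2^{-k}\ell$ honest blocks. We work on this event.

The rule maintains a decision tree computed from the ledger, with all choices made in a fixed order. Every node is labeled by an entry. From an internal node, the *true path* moves to child 1 if the label is valid and to child 0 otherwise. It ends at the *true leaf*. To *delete* a subtree is to remove it and replace its parent by its sibling. Deleting a subtree that does not contain the true leaf preserves the true leaf.

At the start of stage $h=0,1,\dots$ we maintain three properties:

1. The label of the true leaf is valid and has claim at most $\tau_h$.
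2. The depth is at most $h(\ell-1)$.
3. There is no $k$-fork.

Initially the tree is a single leaf labeled by genesis. A stage consists of growth followed by pruning.

For growth, devote one window to each leaf present at the start of the stage. Each honest block in the window tests the label of that leaf. If it is valid, the block trains from it and posts the result with claim $\tau_{h+1}$. Let $e_1,\dots,e_t$, with $t\le\ell$, be the entries posted with this claim in the window.

If $t=0$, delete the leaf. Otherwise replace it by the decision tree that tests $e_1,\dots,e_{t-1}$ in order and ends at a leaf labeled by the first valid one, or by $e_t$ if none is valid. The window of the true leaf contains an honest block, which posts a valid entry by Assumption 2. Properties 1 and 2 therefore hold for $h+1$.

For pruning, as long as the tree has a $k$-fork $(v_y)$, devote one window to it. Each honest block tests the label of $v_\emptyset$ and obtains $y_1$, then tests the label of $v_{y_1}$ and obtains $y_2$, and continues for $k$ tests. It posts the resulting string as its note. All honest blocks post the same string $y^*$, so it appears more than $2^{-k}\ell$ times.

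A least frequently posted string $y\in\{0,1\}^k$ appears at most $2^{-k}\ell$ times, so $y\ne y^*$. If the true leaf were in the subtree rooted at $v_y$, the honest tests would have produced $y$. We may therefore delete that subtree. This removes at least one leaf and preserves properties 1 and 2. When pruning ends, property 3 holds as well.

By Lemma 4, each of the first $N$ stages starts with at most $(N\ell)^{k-1}$ leaves. It uses at most this many growth windows, and at most $\ell(N\ell)^{k-1}$ pruning windows. The first $N$ stages thus take at most

$$N\cdot2\ell(N\ell)^{k-1}\cdot\ell=2\ell(N\ell)^k$$

blocks. For the stated value of $N$ this is at most $R$, and property 1 gives progress at least $N$. ∎

*Proof of Theorem 3(b).* Use $F_1$ from Appendix C with $q=1$. By adding ignored tests, assume that the rule makes exactly $k$ tests. Extend it in any permitted way to outcome strings that cannot occur honestly.

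Give genesis *nominal height* 0. Give a posted entry nominal height one more than that of its *parent*, the entry selected for training.

In a captured block, the adversary draws the coins $\omega$ of the rule and computes the outcome string $y^*$ that an honest block would see. It then draws $y\in\{0,1\}^k$, choosing $y^*$ with probability $(2^{-k}-\alpha)/(1-\alpha)$ and every other string with probability $2^{-k}/(1-\alpha)$. These probabilities are nonnegative and sum to one.

The adversary simulates the rule with coins $\omega$ and outcomes $y$, supplying $\tau_h$ as the loss of a trained model of nominal height $h$. It posts the resulting note and claim. If the rule posts a model, the adversary substitutes one whose loss exceeds both the claim and $\tau_0$.

All captured entries are thus invalid, so the parent of an honest entry is genesis or another honest entry. By induction, an honest entry of nominal height $h$ has model $\mathbf u_{1,h}$, and all $h$ entries on its chain of parents, including itself and excluding genesis, are honest. Progress at least $h$ requires such a chain of length exactly $h$.

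Let $Y_r=(\omega_r,y_r)$ be the coins and outcomes used in block $r$, real or simulated. The sequence $Y_1,\dots,Y_R$ determines all claims, notes, parents and nominal heights. Let $\mathcal F_r$ be the full history through block $r$, including which blocks were honest.

By construction, $y_r$ is uniform given $\mathcal F_{r-1}$ and $\omega_r$. Hence $Y_r$ is independent of $\mathcal F_{r-1}$, and Bayes' rule gives

$$\Pr(\text{block }r\text{ is honest}\mid\mathcal F_{r-1},Y_r)\le2^k\alpha .$$

The sequence $Y_{r+1},\dots,Y_R$ is independent of $\mathcal F_r$, so this bound remains true when we also condition on it.

Now condition on $Y_1,\dots,Y_R$. There are at most $R$ entries of nominal height $h$, and the chain of each is fixed. Applying the bound to its blocks in time order, the chain is entirely honest with probability at most $(2^k\alpha)^h$. A union bound completes the proof. ∎
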